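# INFINITE HORIZON OPTIMAL CONTROL WITH STATE CONSTRAINTS: TANGENCY IN PLACE OF INWARD POINTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soner's inward pointing condition is replaced by a square root tangency condition, for discounted problems with dynamics of class $C^{1,1}$ in the state, a bounded Lipschitz cost, and a viable constraint set with positive reach and uniformly Lipschitz boundary. For autonomous control affine systems with a strongly convex control set and a uniformly first order constraint, the new condition follows from viability alone. We prove that feasible controls depend in a locally Lipschitz way on interior initial states. For large discount rates the value function is locally Lipschitz in the interior and, if the cost is $C^1$ in the state, optimal trajectories starting there satisfy a normal maximum principle with a transversality condition at infinity. On bounded $C^{1,1}$ domains the value function is Hölder continuous up to the boundary for every discount rate. Hence, for the above affine systems on such domains, the state constrained Hamilton–Jacobi equation has a continuous solution if and only if the constraint set is viable. Examples show that the $C^{1,1}$ regularity of the boundary, the square root, and the limiting Hölder exponent $1/2$ cannot be improved.

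2020 *Mathematics Subject Classification.* 49K15, 49K40, 49L25, 49N60.

*Key words and phrases.* Infinite horizon, state constraints, viability, value function, normal maximum principle, constrained viscosity solutions.

## 1. Introduction.

Given a discount rate $\lambda>0$, a compact set $U\subset\mathbb R^m$ and a closed set $A\subset\mathbb R^n$, we study the problem
$$\text{minimize}\ \int_{t_0}^\infty e^{-\lambda t}\,l(t,x(t),u(t))\,dt \tag{1}$$
subject to
$$\begin{cases}x'(t)=f(t,x(t),u(t)),\quad u(t)\in U&\text{a.e. }t\ge t_0\\ x(t_0)=x_0\\ x(t)\in A& t\ge t_0.\end{cases} \tag{2}$$
The measurable controls for which (2) holds are called feasible and form the set $\mathscr U(t_0,x_0)$. The infimum in (1) is the value function $V(t_0,x_0)$. We say that $A$ is *viable* if $\mathscr U(t_0,x_0)\neq\emptyset$ for all $t_0\geq 0$ and $x_0\in A$. An autonomous problem does not change when $A$ is replaced by its viability kernel, the set of states admitting a feasible control. So viability is the least one can ask of $A$.

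Since the work of Soner [21], the regularity theory of this problem has rested on a stronger requirement. For autonomous dynamics and a smooth domain with outer normal $\nu$, it is the inward pointing condition
$$\min_{u\in U}\,\langle\nu(x),f(x,u)\rangle<0\qquad\forall x\in\partial A. \tag{3}$$
When the velocity sets are convex, viability is instead equivalent to
$$\min_{u\in U}\,\langle\nu(x),f(x,u)\rangle\le0\qquad\forall x\in\partial A. \tag{4}$$

Basic constraints of mathematical economics satisfy (4) but not (3). An exhausted stock of a nonrenewable resource cannot grow again [17], and a consumer at the natural borrowing limit can at best stay there. More generally, a viability kernel never satisfies (3) at a boundary point interior to the original constraint set, since it could otherwise be enlarged.

Conditions like (3) allow one to push a trajectory back into $A$ at a controlled cost. This gives continuity of $V$, distance estimates for trajectories, and normal necessary conditions (see, e.g., [2], [4], [7], [14], [18], [21]). For the infinite horizon, Basco, Cannarsa and Frankowska [5] derived a normal maximum principle with sensitivity relations from inward pointing and the local Lipschitz continuity of $V$ on $A$. They also proved this continuity for compact $A$, autonomous dynamics and large $\lambda$.

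Much less is known when (3) fails. Discontinuous value functions are characterized in [1], [15], [16]. Continuity is obtained in [19] and [12] when a Lie bracket is transversal to the boundary, so that the interior can still be entered. For linear systems with convex constraints and costs, convexity makes $V$ locally Lipschitz in the interior of its domain, and duality is available (cfr. [6]). To our knowledge, no comparable theory covers nonlinear systems and nonconvex sets whose boundary may be impossible to leave.

This paper provides one. To describe it in a simple case, let $A$ be the closure of a bounded $C^{1,1}$ domain, and let $l(x,u)$ and $f(x,u)=f_0(x)+G(x)u$ be smooth. Suppose that $U$ is strongly convex (a ball, an ellipsoid, an interval) and that the constraint is of first order, meaning that $G(x)^*\nu(x)\ne0$ wherever the minimum in (4) is zero. Then, for every $\lambda>0$,

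> *the state constrained Hamilton–Jacobi equation has a continuous solution if and only if* (4) *holds*

(Corollary 1). In this case $V$ is Hölder continuous on $A$, with any prescribed exponent below $1/2$ once $\lambda$ is large. For large $\lambda$ it is also locally Lipschitz in $\operatorname{int}A$ (Theorem 4.2), and every optimal trajectory $\bar x$ starting in $\operatorname{int}A$ satisfies the normal maximum principle (Theorem 5.1). Its co-state $q$ verifies
$$-q(t)\in\partial_xV(t,\bar x(t))\ \text{ if }\bar x(t)\in\operatorname{int}A,\qquad |q(t)|\operatorname{dist}(\bar x(t),\partial A)\le Ce^{-\lambda t}.$$
In economic terms, $q$ is a shadow price and the value of the remaining stock tends to zero. Unlike in [5], the price itself need not tend to zero.

The interior results hold for nonlinear dynamics measurable in time and for sets with salient corners, under the tangency condition (T) of Section 2. They do not contain those of [5], which admit re-entrant corners and less regular dynamics. Higher order constraints are in general not covered either. Some restriction is unavoidable: with a $C^{1,\alpha}$ boundary, $\alpha<1$, or with a control set that is only strictly convex, $V$ can be discontinuous at an interior point for every $\lambda$.

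The proofs use two ideas. First, since trajectories cannot be pushed inward, we estimate co-states instead. These may be very large, but a large co-state is almost normal to $A$. We measure its defect of normality by a support function which the measure multiplier can only decrease in backward time, and which obeys a linear differential inequality thanks to (T). Second, on a $C^{1,1}$ boundary this decrease compensates for the growth of any power $|q|^\beta$ with $\beta<1$, which yields the Hölder estimate. We pass from co-states to trajectories by the familiar combination of Ekeland's principle and the maximum principle.

Section 2 contains the assumptions and Section 3 the bound on co-states. Regularity is proved in Section 4 and the necessary conditions in Section 5. Section 6 discusses sharpness.

## 2. Preliminaries and assumptions.

We write $\mathbb B$ for the closed unit ball, $N_A(x)$ for the limiting normal cone to $A$ at $x$, and $\partial$ for Clarke's generalized gradient. We suppose $\emptyset\neq A\neq\mathbb R^n$ and set
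$$d(x):=\min\{1,\operatorname{dist}(x,\partial A)\}.$$
The letter $C$ stands for constants that may change from line to line.

We denote by **(H)** the following four assumptions.

- **(H1)** $f$ is measurable in $t$ and differentiable in $x$. For some $M$ we have $|f|\le M$ and
$$|f(t,x,u)-f(t,y,v)|+|f_x(t,x,u)-f_x(t,y,v)|\le M(|x-y|+|u-v|).$$
- **(H2)** There exist $\kappa\ge0$ and a bounded Lipschitz map $w:\mathbb R^n\to\mathbb R^n$ such that, for all $x,y\in A$ and $\nu\in N_A(x)$,
$$\langle\nu,y-x\rangle\le\kappa|\nu||y-x|^2,\qquad\langle\nu,w(x)\rangle\ge|\nu|.$$
- **(H3)** $A$ is viable.
- **(T)** There exists $\gamma>0$ with the following property for a.e. $t$. If $y\in\partial A$, $\nu\in N_A(y)$, $|\nu|=1$, $u\in U$ and $\sigma:=\langle\nu,f(t,y,u)\rangle>0$, then some $v\in U\setminus\{u\}$ satisfies
$$\langle\nu,f(t,y,u)-f(t,y,v)\rangle\ge\gamma\sqrt\sigma\,|u-v|.$$

For estimates up to the boundary we add

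- **(S)** $|\langle\nu,y-x\rangle|\le\kappa|\nu||y-x|^2$ for all $x,y\in\partial A$ and $\nu\in N_A(x)$.

Throughout, $l$ is bounded, measurable in $t$, and Lipschitz in $(x,u)$ uniformly in $t$.

**Remark 1.** (a) Assumption (H2) does not involve the dynamics. It holds for compact sets of positive reach with Lipschitz boundary, and it implies that $N_A(x)$ is convex. Half-spaces and closures of bounded $C^{1,1}$ domains satisfy (H2) and (S).

(b) For autonomous $f$, viability implies $\min_{u}\langle\nu,f(x,u)\rangle\le0$ for all $x\in A$ and $\nu\in N_A(x)$. If the sets $f(x,U)$ are convex, the converse is the viability theorem [10, Chapter 4].

Condition (T) is a Łojasiewicz type inequality in the control variable. We call a compact convex set $U$ *strongly convex* if, for some $c_U>0$, we have $\langle e,u-v\rangle\ge c_U|e||u-v|^2$ whenever $u\in U$ and $v$ minimizes $\langle e,\cdot\rangle$ on $U$.

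**Proposition 1.** *Condition (T) holds if there is $c>0$ such that, for a.e. $t$, every $y\in\partial A$ and every unit $\nu\in N_A(y)$, one of the following is true:*

*(i) $\min_u\langle\nu,f(t,y,u)\rangle\le-c$;*

*(ii) $\min_u\langle\nu,f(t,y,u)\rangle\le0$, $U$ is strongly convex, and $f(t,y,u)=f_0(t,y)+G(t,y)u$ with $|G(t,y)^*\nu|\ge c$.*

*Proof.* Let $v$ attain the minimum and put $\Gamma=\langle\nu,f(t,y,u)-f(t,y,v)\rangle$. Then $\Gamma\ge\sigma>0$, so $v\ne u$. In case (i), $\Gamma\ge\sigma+c\ge2\sqrt{c\sigma}\,|u-v|/\operatorname{diam}U$. In case (ii), $\Gamma\ge c\,c_U|u-v|^2$, hence $\Gamma^2\ge c\,c_U\sigma|u-v|^2$. □

**Lemma 2.1.** *Assume (H2). There exists $\rho\in(0,1]$ such that $x-sw(x)+\frac34s\mathbb B\subset A$ for all $x\in A$ and $0\le s\le\rho$.*

*Proof.* Suppose $z=x-sw(x)+se\notin A$, with $|e|\le3/4$. Let $y$ be a point of $A$ nearest to $z$ and $\nu=(z-y)/|z-y|\in N_A(y)$. Since $|y-x|\le Cs$,
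$$0<\langle\nu,z-y\rangle=\langle\nu,x-y\rangle-s\langle\nu,w(x)-e\rangle\le Cs^2-s/4,$$
which is impossible for small $s$. □

We shall use the following form of the maximum principle.

**Theorem 2.2** ([22, Theorem 9.3.1])**.** *Assume (H2). Let $F(t,x,c)$ and $L(t,x,c)$ be bounded, measurable in $t$, continuous in $(x,c)$, and $C^1$ and uniformly Lipschitz in $x$. Let $g$ be Lipschitz and $W(\cdot)$ be measurable with nonempty compact values. Suppose that $(x,c)$ minimizes $g(x(0))+\int_0^TL\,dt$, locally for the uniform norm of trajectories, subject to $x'=F(t,x,c)$, $c(t)\in W(t)$ and $x(t)\in A$, with $x(0)$ either fixed or free.*

*Then there exist $q^0\in\{0,1\}$, an absolutely continuous arc $p$ and a finite Borel measure $\mu\geq0$, not all zero, and a Borel map $\nu$ such that*
$$\nu(t)\in N_A(x(t)),\ \ |\nu(t)|=1\ \ \mu\text{-a.e.},\qquad q(t):=p(t)+\int_{[0,t]}\nu\,d\mu,\qquad q(T)=0. \tag{5}$$
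*For a.e. $t$ we have $-p'=F_x^*q-q^0L_x$, and $c(t)$ maximizes $\langle q(t),F(t,x(t),\cdot)\rangle-q^0L(t,x(t),\cdot)$ on $W(t)$. If $x(0)$ is free, then $p(0)\in q^0\partial g(x(0))$.*

This is the cited theorem for the constraint $\operatorname{dist}(x,A)\le0$. It provides $\nu(t)$ in the convex hull of the unit normals. Such vectors are nonzero normals by (H2), so they can be normalized by rescaling $\mu$.

## 3. A bound on the co-states.

In this section (H) is in force and $\beta\in[0,1)$ is fixed. If $\beta>0$ we also assume (S). Set
$$K=2+\frac{3\kappa}{1-\beta},\qquad r_0=\frac1{2K\|w\|_\infty}\le\frac14 .$$
Take a Lipschitz function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For $x\in A$ and $\xi\in\mathbb R^n$ define
$$Z(x,y)=\chi(|y-x|)\big(y-x-K|y-x|^2w(x)\big),\qquad\Delta(x,\xi)=\max_{y\in A}\,\langle\xi,Z(x,y)\rangle.$$
The map $Z$ is bounded, and Lipschitz in $x$ uniformly in $y$. Thus $\Delta$ is locally Lipschitz, and the choice $y=x$ shows that $\Delta\ge0$. By (H2),
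$$\langle\nu,Z(x,y)\rangle\le0\qquad\forall\nu\in N_A(x),\ \forall y\in A. \tag{6}$$

**Lemma 3.1.** *There exists $C_0$ such that, for all $x\in A$ and $\xi\in\mathbb R^n$:*

*(i) $|\xi|\,d(x)\le C_0\Delta(x,\xi)$.*

*(ii) If $|\xi|>C_0\Delta(x,\xi)$, then $a:=\langle\xi,w(x)\rangle\ge|\xi|/2$. Moreover the maximum defining $\Delta(x,\xi)$ is attained at a point $y\in\partial A$ for which $\delta:=|y-x|\le1$ and*
$$\zeta:=\xi-2Ka(y-x)\in N_A(y),\qquad\tfrac12|\xi|\le|\zeta|\le|\xi|,\qquad|\xi|\delta^2\le\Delta(x,\xi).$$

*(iii) If, in the situation of (ii), $x\in\partial A$ and (S) holds, then $\Delta(x,\xi)\le(K+2\kappa)a\delta^2$.*

*Proof.* We may suppose $\xi\ne0$. The point $y=x+r_0d(x)\xi/|\xi|$ gives $\Delta\ge r_0d(x)|\xi|/2$, which is (i).

For small $s$, Lemma 2.1 lets us test with $y=x-sw(x)+\frac34s\,\xi/|\xi|$. We get $\Delta\ge s(\frac34|\xi|-a)-Cs^2|\xi|$. Fixing $s$ small, we see that $a<|\xi|/2$ implies $|\xi|\le C\Delta$. So $a\geq|\xi|/2$ in (ii), provided $C_0$ is large.

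Let $y$ maximize $\langle\xi,y-x\rangle-Ka|y-x|^2$ on $A$. This function is negative for $|y-x|>2/K$, and $2/K\le 1$. Hence $\delta\le1$ and the maximum equals $\Delta$. The gradient at $y$ is $\zeta$, so $\zeta\in N_A(y)$. Expanding the square gives $|\zeta|^2=|\xi|^2-4Ka\Delta$. This yields the bounds on $|\zeta|$ if $C_0\ge6K\|w\|_\infty$, and in particular $y\in\partial A$. Finally,
$$\Delta=\langle\zeta,y-x\rangle+Ka\delta^2.$$
By (H2) the right side is at least $(K/2-\kappa)|\xi|\delta^2\ge|\xi|\delta^2$. In case (iii) it is at most $(\kappa|\xi|+Ka)\delta^2\le(K+2\kappa)a\delta^2$. □

**Definition 3.2.** Let $T>0$, $\varepsilon_0\ge0$ and $\varepsilon(t)=\varepsilon_0e^{-\lambda t}$. An *$\varepsilon$-extremal* on $[0,T]$ consists of a solution $x:[0,T]\to A$ of
$$x'=f(t,x,u)+b,\qquad u(t)\in U,\qquad|b(t)|\le1,\qquad\int_0^T\frac{|b(t)|}{d(x(t))}\,dt\le1$$
(where $0/0=0$), together with an absolutely continuous $p$, a finite measure $\mu\ge0$ and maps $\nu,q$ as in (5), such that for a.e. $t$
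$$|p'+f_x(t,x,u)^*q|\le\varepsilon,\qquad\langle q,f(t,x,v)-f(t,x,u)\rangle\le\varepsilon|v-u|\quad\forall v\in U. \tag{7}$$

The perturbation $b$ is needed only in Section 5.

**Theorem 3.3.** *There exist $\Lambda\ge M+1$ and $C$, depending only on $M,\kappa,w,\gamma,\beta$, such that for $\lambda\ge\Lambda$ every $\varepsilon$-extremal satisfies, for all $t\in[0,T]$,*
$$|q(t)|^\beta\,\Delta(x(t),-q(t))\le C\varepsilon(t)^{1+\beta}, \tag{8}$$
$$|q(t)|+\mu([0,t])\le Ce^{Ct}\big(|p(0)|+\varepsilon_0\big). \tag{9}$$
*At $t=0$, inequality (8) also holds with $p(0)$ in place of $q(0)$.*

*Proof.* **Step 1.** We remove the jumps of $q$ by the usual completion of its graph. For $0\le s\le S:=T+\mu([0,T])$ let
$$\tau(s)=\min\{t\in[0,T]:\ t+\mu([0,t])\ge s\}.$$
This map is nondecreasing and $1$-Lipschitz. With $\theta=\dot\tau$, it sends $\theta\,ds$ to Lebesgue measure and $(1-\theta)\,ds$ to $\mu$. We regard functions of $t$ as functions of $s$ through $\tau$, and omit $t$ from the arguments of $f$. Put
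$$\pi=(1-\theta)\nu\in N_A(x),\qquad\xi(s)=-p(\tau(s))-\int_0^s\pi .$$
Then $\xi$ is Lipschitz, $\xi(0)=-p(0)$, $\xi(t+\mu([0,t]))=-q(t)$ and $\xi(S)=0$. For a.e. $s$,
$$\dot x=\theta\,(f(x,u)+b),\qquad\dot\xi=-\theta\,(f_x(x,u)^*\xi+r)-\pi,\qquad|r|\le\varepsilon,$$
and (7) holds for a.e. $s$ with $\theta(s)>0$. Define
$$D=\Delta(x,\xi),\qquad a=\langle\xi,w(x)\rangle,\qquad h=\langle\pi,w(x)\rangle\ge|\pi|,\qquad k=1+\frac{|b|}{d(x)}.$$
The functions $D$ and $a$ are Lipschitz, and
$$|\dot a+h|\le C\theta(|\xi|+\varepsilon). \tag{10}$$

**Step 2.** Fix $s$ at which $x,\xi,a,D$ are differentiable and the above relations hold. If $y$ is a maximizer for $D(s)$, then $D-\langle\xi,Z(x,y)\rangle$ is nonnegative and vanishes at $s$. Hence $\dot D\ge\langle\dot\xi,Z(x,y)\rangle-C|\xi||\dot x|$, and (6) gives
$$\dot D\ge-C\theta(|\xi|+\varepsilon). \tag{11}$$

Now suppose that $|\xi|>C_0D+\varepsilon$ at $s$, and take $y,\delta,\zeta$ from Lemma 3.1. We claim that
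$$\dot D\ge-C\theta\Big(kD+\frac{\varepsilon^2}{|\xi|}\Big)+(K-\kappa)h\delta^2. \tag{12}$$
The cutoff equals $1$ near $s$, so
$$\dot D=\langle\dot\xi,y-x\rangle-\langle\zeta,\dot x\rangle-K\dot a\,\delta^2.$$
Since $|\xi-\zeta|\le C|\xi|\delta$, Taylor's formula gives
$$\big|\langle\xi,f_x(x,u)(y-x)\rangle+\langle\zeta,f(x,u)\rangle-\langle\zeta,f(y,u)\rangle\big|\le C|\xi|\delta^2.$$
Also $\langle\pi,y-x\rangle\le\kappa h\delta^2$. Using (10) and $\varepsilon<|\xi|$, we obtain
$$\dot D\ge-\theta\langle\zeta,f(y,u)\rangle-C\theta\big(|\xi|\delta^2+\varepsilon\delta+|\xi||b|\big)+(K-\kappa)h\delta^2. \tag{13}$$
By Lemma 3.1 we have $|\xi|\delta^2\le D$, $\varepsilon\delta\le D+\varepsilon^2/|\xi|$ and $|\xi||b|\le C_0kD$.

It remains to estimate the first term in (13) when $\theta>0$ and $\sigma:=\langle\zeta,f(y,u)\rangle/|\zeta|>0$. Let $v\ne u$ be given by (T). By (H1),
$$|f(y,u)-f(y,v)-f(x,u)+f(x,v)|\le M\delta|u-v|.$$
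Together with (7), this yields
$$\begin{aligned}\gamma|\zeta|\sqrt\sigma\,|u-v|&\le\langle\zeta,f(y,u)-f(y,v)\rangle\\&\le\langle\xi,f(x,u)-f(x,v)\rangle+C|\xi|\delta|u-v|\\&\le(\varepsilon+C|\xi|\delta)\,|u-v|.\end{aligned}$$
So $\sqrt\sigma\le C(\delta+\varepsilon/|\xi|)$, and
$$\langle\zeta,f(y,u)\rangle=|\zeta|\sigma\le C\big(D+\varepsilon^2/|\xi|\big).$$
This proves (12).

**Step 3.** Use (11) where $|\xi|\le C_0D+\varepsilon$, and (12) elsewhere. We find $\dot D\ge-C\theta(kD+\varepsilon)$ a.e. Now $D(S)=0$ and $\int_{t_1}^{t_2}k\,dt\le1+t_2-t_1$. Gronwall's lemma gives, for $\Lambda$ large,
$$D(s)\le C\int_{\tau(s)}^Te^{C(t-\tau(s))}\varepsilon(t)\,dt\le C_1\varepsilon(\tau(s)). \tag{14}$$
This is (8) when $\beta=0$.

By (14) and Lemma 3.1(ii), at each $s$ either $a\ge|\xi|/2$ or $|\xi|\le C_0C_1\varepsilon_0$. Hence $g:=a+C_2\varepsilon_0\ge|\xi|/2$ for a suitable $C_2$, and we may also arrange $g\ge\varepsilon_0$. Then (10) gives $\dot g+h\le C\theta g$, so
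$$g(s)+\int_0^sh\le g(0)e^{C\tau(s)}.$$
Since $h\ge|\pi|=1-\theta$, inequality (9) follows.

**Step 4.** Let $\beta>0$ and $R=C_0C_1+1$. Where $|\xi|\le R\varepsilon$, the bound $|\xi|^\beta D\le C\varepsilon^{1+\beta}$ follows from (14). Suppose $|\xi|>R\varepsilon$ at $s_0$. Let $s_1$ be the first later point where $|\xi|\le R\varepsilon$; it exists because $\xi(S)=0$.

On $[s_0,s_1)$ inequality (12) applies and $a$ is comparable to $|\xi|$. So $E=a^\beta D$ satisfies, by (10),
$$\dot E\ge-C\theta\big(kE+\varepsilon^{1+\beta}\big)+a^\beta h\Big((K-\kappa)\delta^2-\beta\frac Da\Big).$$
If $h>0$, then $x\in\partial A$. By Lemma 3.1(iii) the last bracket is then at least $((1-\beta)K-3\kappa)\delta^2\ge0$. Since $E(s_1)\le C\varepsilon(\tau(s_1))^{1+\beta}$, Gronwall's lemma gives $E(s_0)\le C\varepsilon(\tau(s_0))^{1+\beta}$ for $\Lambda$ large. Thus $|\xi|^\beta D\le C\varepsilon^{1+\beta}$ on all of $[0,S]$. □

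## 4. Regularity of the value function.

For functions on $[t_0,\infty)$ put $\|u\|_\Lambda=\int_{t_0}^\infty e^{-\Lambda(t-t_0)}|u(t)|\,dt$.

**Theorem 4.1.** *Assume (H).*

*(i) There exist $\Lambda$ and $C$ such that, for all $t_0\ge0$, $x_1\in A$, $x_2\in\operatorname{int}A$ and $u_1\in\mathscr U(t_0,x_1)$, some $u_2\in\mathscr U(t_0,x_2)$ satisfies*
$$\|u_1-u_2\|_\Lambda\le C\,\frac{|x_1-x_2|}{d(x_2)}.$$

*(ii) Assume also (S) and let $0<\alpha<1/2$. There exist $\Lambda_\alpha$ and $C$ such that, for all $t_0\ge0$, $x_1,x_2\in A$ and $u_1\in\mathscr U(t_0,x_1)$, some $u_2\in\mathscr U(t_0,x_2)$ satisfies*
$$\|u_1-u_2\|_{\Lambda_\alpha}\le C|x_1-x_2|^\alpha.$$

*Proof.* The assumptions are preserved by time shifts, so let $t_0=0$. Take $\beta$ and $\Lambda$ as in Theorem 3.3. We first find, for $x_2\in\operatorname{int}A$, a control $u_2\in\mathscr U(0,x_2)$ with
$$\|u_1-u_2\|_\Lambda\le C|x_1-x_2|\,d(x_2)^{-1/(1+\beta)}. \tag{15}$$
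By (H3) and the boundedness of $U$, we may suppose $0<|x_1-x_2|\le r_0/2$.

Fix $T>0$ and $R\ge6$. Consider the pairs $(z,u)$ of an initial state and a control on $[0,T]$ whose trajectory stays in $A$. They form a complete space for the distance
$$\varrho\big((z,u),(z',u')\big)=|z-z'|+\int_0^Te^{-\Lambda t}|u-u'|\,dt.$$
Ekeland's principle [13] gives a pair $(\hat z,\hat u)$ which minimizes $R|z-x_2|+\varrho((z,u),(\hat z,\hat u))$ and satisfies
$$R|\hat z-x_2|+\varrho\big((\hat z,\hat u),(x_1,u_1)\big)\le R|x_1-x_2|. \tag{16}$$

Suppose $\hat z\ne x_2$ and let $e=(x_2-\hat z)/|x_2-\hat z|$. Theorem 2.2 provides an $\varepsilon$-extremal with $b=0$, $\varepsilon(t)=q^0e^{-\Lambda t}$ and $-p(0)\in q^0(Re+\mathbb B)$. If $q^0=0$, then (9) forces $\mu=0$ and $p=0$, which is excluded. So $q^0=1$.

Let $r=|\hat z-x_2|+r_0d(x_2)/2$. Then $r\le r_0$ by (16), and $\hat z+re\in A$. Testing with this point,
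$$\Delta(\hat z,-p(0))\ge r(R-1)-\frac r2(R+1)\ge\frac{rR}4\ge\frac{r_0}8\,R\,d(x_2).$$
By (8), $R^{1+\beta}d(x_2)\le C$. This is false for $R=C'd(x_2)^{-1/(1+\beta)}$ with $C'$ large and independent of $T$. For this $R$ we must have $\hat z=x_2$.

Extend $\hat u$ to a feasible control $u_2$ on $[0,\infty)$ by (H3). For $T$ large, (16) gives (15). The case $\beta=0$ is (i).

For (ii), choose $\beta$ with $\alpha=\beta/(1+\beta)$ and let $\Lambda_\alpha$ be the corresponding $\Lambda$. We may suppose $0<s:=|x_1-x_2|\le\rho$. By Lemma 2.1, the points $z_j=x_2-2^{-j}sw(x_2)$, $j\geq 0$, satisfy $d(z_j)\ge\frac34 2^{-j}s$. Repeated use of (15) gives $v_j\in\mathscr U(0,z_j)$ with
$$\|v_0-u_1\|_{\Lambda_\alpha}\le Cs^\alpha,\qquad\|v_{j+1}-v_j\|_{\Lambda_\alpha}\le C(2^{-j}s)^\alpha.$$
So $v_j$ converges to a control $u_2$ satisfying the required estimate. The trajectories converge locally uniformly and $A$ is closed, hence $u_2\in\mathscr U(0,x_2)$. □

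From now on $\Lambda$ denotes the constant obtained for $\beta=0$. Neither $\Lambda$ nor $\Lambda_\alpha$ depends on $l$.

**Theorem 4.2.** *Assume (H) and let $\lambda>0$. Then, for all $t\ge0$, $x_1\in A$ and $x_2\in\operatorname{int}A$,*
$$V(t,x_2)-V(t,x_1)\le Ce^{-\lambda t}\Big(\frac{|x_1-x_2|}{d(x_2)}\Big)^{\min\{1,\lambda/\Lambda\}}.$$
*If $\lambda\ge\Lambda$, then $V$ is locally Lipschitz on $[0,\infty)\times\operatorname{int}A$. If (S) holds and $0<\alpha<1/2$, then for every $\lambda>0$*
$$|V(t,x_2)-V(t,x_1)|\le Ce^{-\lambda t}|x_1-x_2|^{\alpha\min\{1,\lambda/\Lambda_\alpha\}}\qquad\forall x_1,x_2\in A.$$

*Proof.* Again take $t=0$. Consider two feasible pairs starting at $x_1,x_2$ with controls $u_1,u_2$, and put $\eta=|x_1-x_2|+\|u_1-u_2\|_\Lambda$. Let $g(t)$ be the absolute difference of the values of $l$ along them. Then $g$ is bounded. Since $\Lambda\ge M+1$, Gronwall's lemma gives $\int_0^\infty e^{-\Lambda t}g\,dt\le C\eta$. Consequently
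$$\int_0^\infty e^{-\lambda t}g\,dt\le C\eta^{\min\{1,\lambda/\Lambda\}}.$$
Indeed, this is clear if $\lambda\geq\Lambda$ or $\eta\geq1$, and otherwise we split the integral at $\Lambda^{-1}\log(1/\eta)$. The same holds with $\Lambda_\alpha$, so both estimates follow from Theorem 4.1. Local Lipschitz continuity in time follows from that in space by the dynamic programming principle, because $f$ and $l$ are bounded. □

For autonomous data and $A=\overline\Omega$, consider the equation
$$\lambda v+\max_{u\in U}\{-\langle\nabla v,f(x,u)\rangle-l(x,u)\}=0. \tag{17}$$
A *constrained viscosity solution* is a function in $C(\overline\Omega)$ that is a subsolution in $\Omega$ and a supersolution on $\overline\Omega$.

**Corollary 1.** *Let $\Omega$ be a bounded $C^{1,1}$ domain, $A=\overline\Omega$, $\lambda>0$ and $l=l(x,u)$. Let $f=f_0(x)+G(x)u$ satisfy (H1), with $U$ strongly convex. Suppose that $G(x)^*\nu(x)\ne0$ at each $x\in\partial\Omega$ where $\min_u\langle\nu(x),f(x,u)\rangle=0$.*

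*Then (17) has a constrained viscosity solution if and only if (4) holds. In this case the solution is unique, equals $V(0,\cdot)$, and is Hölder continuous on $\overline\Omega$.*

*Proof.* Assume (4). Remark 1 gives (H2), (H3) and (S), while (T) follows from Proposition 1 and compactness. So $V(0,\cdot)$ is Hölder continuous. Soner's characterization ([21, Section 2]; see also [3, Section IV.5]) states that, on a domain with the interior cone property of Lemma 2.1, a bounded uniformly continuous value function is the unique constrained viscosity solution. It does not use (3).

Conversely, suppose (4) fails at $x_0$ and $v$ is a constrained viscosity solution. Write $\Omega=\{h<0\}$ with $h\in C^1$ and $\nabla h(x_0)=\nu(x_0)$. Let $\varphi_j=j(h-|x-x_0|^2)$, and let $x_j$ minimize $v-\varphi_j$ on $\overline\Omega$. Then $x_j\to x_0$ and $\nabla\varphi_j(x_j)/j\to\nu(x_0)$. The left side of (17) at $x_j$, with $\nabla\varphi_j$ in place of $\nabla v$, tends to $-\infty$. This contradicts the supersolution property. □

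## 5. The normal maximum principle.

**Theorem 5.1.** *Assume (H) and $\lambda\ge\Lambda$. Suppose that $l$ is differentiable in $x$, with $l_x$ continuous in $(x,u)$. Let $(\bar x,\bar u)$ be optimal at $(t_0,x_0)$, where $x_0\in\operatorname{int}A$.*

*Then there exist a locally absolutely continuous arc $p$, a locally finite Borel measure $\mu\ge0$ on $[t_0,\infty)$ and a Borel map $\nu$, with $\nu(t)\in N_A(\bar x(t))\cap\mathbb B$ $\mu$-a.e., such that $q(t)=p(t)+\int_{[t_0,t]}\nu\,d\mu$ satisfies:*

*(i) $-p'(t)=f_x(t,\bar x(t),\bar u(t))^*q(t)-e^{-\lambda t}l_x(t,\bar x(t),\bar u(t))$ for a.e. $t$;*

*(ii) $\bar u(t)$ maximizes $\langle q(t),f(t,\bar x(t),\cdot)\rangle-e^{-\lambda t}l(t,\bar x(t),\cdot)$ on $U$ for a.e. $t$;*

*(iii) $-q(t)\in\partial_xV(t,\bar x(t))$ for a.e. $t$ with $\bar x(t)\in\operatorname{int}A$, and for every such $t$ if $f$ and $l$ are autonomous;*

*(iv) for all $t\ge t_0$ and $y\in A$,*
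$$\langle-q(t),y-\bar x(t)\rangle\le C|q(t)||y-\bar x(t)|^2+Ce^{-\lambda t},\qquad|q(t)|\,d(\bar x(t))\le Ce^{-\lambda t}.$$

Since $V(T,\cdot)$ need not be Lipschitz on $A$, we do not use it as a terminal cost, as is done in [5]. For (iii) we adapt the auxiliary control of Clarke and Vinter [11], also used in [7].

*Proof.* Let $t_0=0$, $L=e^{-\lambda t}l$ and $O=\{t\geq 0:\bar x(t)\in\operatorname{int}A\}$.

**Step 1.** Write $O$ as the increasing union of sets $I_j$, each a finite union of compact intervals. Choose $r_j\downarrow0$ with $d(\bar x(t))\ge3r_j$ on $I_j$. For $t\in I_j$, let $S_j(t)$ be the closed convex hull of the gradients of $V(t,\cdot)$ in the open ball of center $\bar x(t)$ and radius $2r_j$. Put
$$\psi_j(t,b)=\max_{\zeta\in S_j(t)}\langle-\zeta,b\rangle,$$
and $\psi_j=0$ for $t\notin I_j$. On $I_j$, $\psi_j(t,b)$ is the supremum of $(V(t,z)-V(t,z+hb))/h$ over $h>0$ and $z,z+hb$ in that ball. So it is measurable in $t$ and uniformly Lipschitz in $b$.

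Let $t_j=\max(I_j\cup\{j\})$ and $T>t_j$. Consider the controls $(u,b):[0,T]\to U\times\mathbb B$, with $b=0$ off $I_j$, for which the solution of
$$x'=f(t,x,u)+b,\qquad x(0)=x_0,$$
stays in $A$ and satisfies $|x-\bar x|\le r_j$ on $I_j$. They form a complete space for the distance $\varrho=\int_0^Te^{-\lambda t}(|u-u'|+|b-b'|)\,dt$. On this space
$$J(u,b)=\int_0^T\big(L(t,x,u)+\psi_j(t,b)\big)\,dt$$
is continuous. We claim that
$$J(u,b)+V(T,x(T))\ge V(0,x_0). \tag{18}$$

On $I_j$ the function $V(t,x(t))$ is Lipschitz. For a.e. $t\in I_j$ and small $h>0$, the solution of the original system with control $u$, starting from $x(t)+hb(t)$ at time $t$, stays in $A$ on $[t,t+h]$ and ends at $x(t+h)+o(h)$. Therefore
$$\begin{aligned}V(t,x(t))-h\psi_j(t,b(t))&\le V(t,x(t)+hb(t))\\&\le hL(t,x(t),u(t))+V(t+h,x(t+h))+o(h).\end{aligned}$$
So $V(t,x(t))+\int_0^t(L+\psi_j)$ is nondecreasing on each interval of $I_j$. On the finitely many complementary intervals it is nondecreasing by dynamic programming. This proves (18).

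**Step 2.** By (18) and the boundedness of $l$, we have $J(\bar u,0)\le\inf J+Ce^{-\lambda T}$. Ekeland's principle gives $(u_j,b_j)$, within distance $Cje^{-\lambda T}$ of $(\bar u,0)$, which minimizes $J+\frac1j\varrho(\cdot,(u_j,b_j))$. Let $x_j$ be its trajectory. Take $T$ so large that
$$\int_0^{t_j}(|u_j-\bar u|+|b_j|)\,dt\le r_j,\qquad\max_{[0,t_j]}|x_j-\bar x|<r_j.$$
The constraint $|x-\bar x|\le r_j$ is then inactive. Theorem 2.2 gives multipliers $q^0_j,p_j,\mu_j,\nu_j$, which define an $\varepsilon$-extremal with $\varepsilon_0=Cq_j^0$.

Lemma 3.1(i) and (8), with $\beta=0$, give $|p_j(0)|\le Cq_j^0/d(x_0)$. By (9) and nontriviality, $q_j^0=1$. Again by (9), the sequences $q_j$, $p_j$, $p_j'$ and $\mu_j$ are bounded on each compact interval.

**Step 3.** Along a subsequence, $p_j\to p$ and $x_j\to\bar x$ locally uniformly, $(u_j,b_j)\to(\bar u,0)$ a.e., and $\mu_j\to\mu$, $\nu_j\mu_j\to\nu\mu$ vaguely on $[0,\infty)$. The map $N_A(\cdot)\cap\mathbb B$ has closed graph and convex values, so $\nu(t)\in N_A(\bar x(t))\cap\mathbb B$ $\mu$-a.e. [22, Proposition 9.2.1]. Moreover $q_j(t)\to q(t)$ whenever $\mu(\{t\})=0$.

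Passing to the limit in the adjoint equation and the maximum condition gives (i) and (ii). From (8) and the right continuity of $q$ we get $\Delta(\bar x(t),-q(t))\le Ce^{-\lambda t}$ for all $t$. This implies (iv), by the definition of $\Delta$ and Lemma 3.1(i).

Finally, for $t\in I_j$ let $\varphi(b)=\langle q_j(t),b\rangle-\psi_j(t,b)$. This function is positively homogeneous, and its maximum on $\mathbb B$ is $m_j=\operatorname{dist}(-q_j(t),S_j(t))$. For a.e. such $t$, the maximum condition in $b$ gives
$$m_j\le\varphi(b_j(t))+2/j\le|b_j(t)|\,m_j+2/j.$$
Hence $m_j\to0$ a.e. on $O$. The compact sets $S_j(t)$ decrease to $\partial_xV(t,\bar x(t))$, so (iii) holds a.e. For autonomous data, $V(t,x)=e^{-\lambda t}V(0,x)$. Thus $\partial_xV$ has closed graph over $[0,\infty)\times\operatorname{int}A$, and the continuity of $q$ on $O$ extends (iii) to all of $O$. □

## 6. Sharpness of the assumptions.

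We begin with a converse to Theorem 4.2, proved in the Appendix. Its proof uses the semipermeability of the boundary of a viability kernel [20] and is close in spirit to the regularity results of [9].

**Proposition 2.** *Let $f=f_0(x)+G(x)u$ satisfy (H1), with $G(x)$ invertible for all $x$ and $U=\mathbb B$. Let $A\neq\emptyset$ be the viability kernel of a closed set $A_0$. Suppose that for every $l(t,x,u)$ as in Section 2 there is $\lambda>0$ for which $V(0,\cdot)$ is locally Lipschitz in $\operatorname{int}A$. Then, near each point of $\partial A\cap\operatorname{int}A_0$, the set $A$ is the closure of a $C^{1,1}$ domain.*

In particular, for these systems and a compact kernel $A\subset\operatorname{int}A_0$, this Lipschitz property holds if and only if $A$ is the closure of an open set with $C^{1,1}$ boundary.

**Example 1** (an exhaustible resource)**.** Let $A=[0,\infty)$, $x'=-u_1$, $l=-u_2$ and $U=\{(u_1-1)^2+u_2^2\le1\}$. Then (H) and (S) hold, and $V(0,0)=0$. For $0<x_0\le1$, use $u=(x_0,\sqrt{x_0})$ on $[0,1]$ and $u=0$ afterwards. This gives $V(0,x_0)\le-c\sqrt{x_0}$ with $c>0$. So no Hölder exponent above $1/2$ is possible, however large $\lambda$ is. We do not know whether $\alpha=1/2$ is admissible in Theorem 4.2.

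An optimal pair exists by convexity. For $x_0>0$, condition (ii) of Theorem 5.1 forces $\bar u_1>0$ a.e. So $\bar x$ is strictly decreasing and never vanishes, and $q$ is constant. This constant is positive, since otherwise $\bar u_1\ge1$. Hence $q(t)\not\to0$.

**Example 2** (a salient corner)**.** Let $A=(-\infty,0]^2$, $U=\mathbb B$, $l=-\min\{1,|x|\}$ and
$$x'=e(t)+u,\qquad e=(\cos\phi,\sin\phi).$$
Here $\phi$ is smooth and $4$-periodic, equals $0$ on $[0,1]$ and $\pi/2$ on $[2,3]$, and is strictly monotone in between. The admissible velocities are those with $|x'|^2\le2\langle e,x'\rangle$. Rest is always possible, and (H) holds by Proposition 1.

A feasible trajectory from the origin cannot move. This is clear on $[0,1]$. On $(1,2)$ put $\omega=\tan\phi$. Then $x_1'+\omega x_2'\ge|x'|^2/2$, whence $x_1'\ge-\omega^2/2$. So $x_1/\omega+x_2$ is nondecreasing and tends to $0$ as $t\downarrow1$, which forces $x=0$. The later intervals are symmetric. Thus $V(0,0)=0$.

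From $(-\delta,-\delta)$ with $\delta>0$ small, use the velocity $(\delta,-\delta^{1/2})$ on $[0,1]$, rest on $[1,2]$, use $(-\delta^{1/4},\delta^{1/2})$ on $[2,3]$, and so on. At time $2j$ we have $|x|\ge\delta^{2^{-j}}$. Stopping as soon as $2^j\ge|\log\delta|$, we find
$$V(0,(-\delta,-\delta))\le-c\,|\log\delta|^{-2\lambda/\log2}.$$
So $V$ is not Hölder continuous for any $\lambda$, and (S) cannot be dropped. Nor can $d(x_2)$ be replaced in Theorem 4.1(i) by $d(x_2)^\theta$ with $\theta<1$, for then the proof of part (ii) would apply.

**Example 3** (interior discontinuities)**.** Take either $k=2$ and $0<\alpha<1$, or $k>2$ and $\alpha=1$. Let $k'=k/(k-1)$ and choose an integer $N\ge2$ with $1-1/N+1/\alpha>k'$. For the state $(s,y,z)$ consider
$$s'=1,\quad y'=u_2,\quad z'=u_1,\qquad U=\{|u_1-1|^k+|u_2|^k\le1\},\qquad A=\{z\le g(s,y)\},$$
where, with $r_\pm=\max\{\pm r,0\}$,
$$g(s,y)=y_-^{1+\alpha}+s_+^2\,y_+^{1+\alpha}+s_-^N\big(s_-^{N+2}-y\big).$$
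With $P=|g_y|$, condition (4) reads $g_s\ge1-(1+P^{k'})^{1/k'}$. For $s\ge0$ we have $g_s\ge0$. For $s<0$ we have $P=(1+\alpha)y_-^\alpha+s_-^N$, and so
$$g_s\ge-(2N+2)P^{2+1/N}-NP^{1-1/N+1/\alpha}.$$
Both exponents exceed $k'$. Hence (4) holds for $(s,y)$ in a small disc $Q$ centered at the origin.

Multiply $g$ by a smooth compactly supported function equal to $1$ on $Q$. Subtract from $z'$ a smooth nonnegative function of $(s,y)$ that vanishes on $\frac12Q$ and is a large constant outside $Q$. Then (4) holds everywhere, so $A$ is viable. In the first case, $\partial A$ is $C^{1,\alpha}$ and all of (H) holds except the first inequality in (H2). In the second case, (H1)–(H3) and (S) hold. Moreover, since $U$ is uniformly convex of power type $k$, the proof of Proposition 1 gives (T) with $\sigma^{1-1/k}$ in place of $\sqrt\sigma$.

Fix $s_0>0$ so small that trajectories from $X_\delta=(-s_0,0,\delta)$ keep $(s,y)\in\frac12Q$ until $s=2s_0$. Note that $X_0\in\operatorname{int}A$. Let $l=-\psi(s)\min\{y_+,1\}$, where $\psi$ is Lipschitz, positive on $(s_0,2s_0)$ and zero elsewhere.

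If $\delta>0$ is small, a feasible trajectory from $X_\delta$ has $z\ge\delta$ until $s=2s_0$. So $y<0$ when $s=0$. Since $g(s,0)=0$ for $s\ge0$, the coordinate $y$ stays negative until $s=2s_0$. Thus $V(0,X_\delta)=0$.

From $X_0$, use $u=0$ until $s=s_0$. Then follow $y=c(s-s_0)^j$ until $s=2s_0$, with $u_1=1-(1-|u_2|^k)^{1/k}\le|u_2|^k$. Since $k>1+\alpha$, for $j$ large and $c>0$ small we have
$$z\le(cj)^k(s-s_0)^{k(j-1)+1}\le s_0^2\,y^{1+\alpha}\le g(s,y).$$
Continuing by viability, we get $V(0,X_0)<0$. So $V(0,\cdot)$ is discontinuous at an interior point, for every $\lambda>0$.

**Remark 2.** The requirement $G^*\nu\ne0$ cannot be omitted either. For $x'=(u,0)$, $|u|\le1$ and $A=\{x_2\le x_1^2\}$, the value function can be discontinuous at the origin (see [12, Section 4.1]).

## Appendix.

*Proof of Proposition 2.* The kernel $A$ is closed because the velocity sets are convex. We work near a point of $\partial A\cap\operatorname{int}A_0$. Fix $\tau>0$ so small that all trajectories below, over times of order $\tau$, remain in a compact subset of $\operatorname{int}A_0$. Let $R^+(x)$ and $R^-(x)$ be the forward and backward attainable sets from $x$ in time $\tau$, without constraints. The velocity sets are nondegenerate ellipsoids, so the interior sphere theorem of [8] applies: the sets $R^\pm(x)$ are unions of closed balls of a fixed radius $r>0$.

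If $x\in A$, then $R^+(x)$ meets $A$ and $R^-(x)\subset A$. So, locally, every point of $A$ lies in a closed ball of radius $r$ contained in $A$. If $x\notin\operatorname{int}A$, then $R^+(x)$ misses $\operatorname{int}A$, by continuous dependence on the initial state. Consequently
$$x\notin\operatorname{int}A\quad\Longrightarrow\quad A\cap\operatorname{int}R^+(x)=\emptyset. \tag{19}$$

Let $z\in\partial A$, and let $(x,u)$ steer $z$ to $z^+\in A$ on $[0,\tau]$. By the above, two balls of radius $r$, one in $A$ and one in $R^+(z)$, are externally tangent at $z^+$. Let $c$ be the center of the first. Then $z^+$ is a point of $R^+(z)$ nearest to $c$. By the unconstrained maximum principle,
$$\xi'=-f_x(x,u)^*\xi,\qquad\xi(\tau)=z^+-c,\qquad u=-\frac{G(x)^*\xi}{|G(x)^*\xi|}.$$
The second ball gives
$$\langle\xi(\tau),y-z^+\rangle\le\tfrac12|y-z^+|^2\qquad\forall y\in A. \tag{20}$$
Extend $(x,\xi,u)$ to $[-\tau,0]$ by the same equations, and extend $u$ feasibly beyond $\tau$. Put $z^-=x(-\tau)\in A$.

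Suppose $z^-\in\operatorname{int}A$, and take $l(t,y,v)=|v-u(t-\tau)|$. Then $V(0,z^-)=0$. By assumption, for small $s>0$ there is a feasible pair $(x_s,u_s)$ with
$$x_s(-\tau)=z^-+s\xi(-\tau),\qquad\int_{-\tau}^\tau|u_s-u|\,dt\le Cs.$$
Thus $|x_s-x|\le Cs$ on $[-\tau,\tau]$. Since $u$ minimizes $\langle\xi,f(x,\cdot)\rangle$,
$$\frac d{dt}\langle\xi,x_s-x\rangle\ge-Cs^2-Cs|u_s-u|.$$
Hence $\langle\xi(\tau),x_s(\tau)-z^+\rangle\ge s|\xi(-\tau)|^2-Cs^2$, which contradicts (20) for small $s$.

So $z^-\notin\operatorname{int}A$. Since $z\in R^+(z^-)$, (19) provides an exterior ball of radius $r$ at $z$. We have found interior and exterior balls of a fixed radius at all nearby boundary points, which is the classical characterization of a $C^{1,1}$ boundary. □
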